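\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\kl}{d_{kl}}
\newcommand{\E}{\mathbb{E}}

\title{One Moment Bound and One Round:\\ A Short Proof of the UCBoost Guarantees for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wang, Buccapatnam and Shroff showed that UCBoost($\epsilon$) attains the regret guarantee of kl-UCB up to an error $\epsilon$ in each divergence, at a cost of $O(\log(1/\epsilon))$ operations per arm and round. We give a short, self-contained proof of this theorem for arbitrary rewards in $[0,1]$. The proof estimates no tail probability and takes no sum over rounds. Jensen's inequality and the fact that a binomial probability is at most one yield a single integrable random variable $W$. The rest is deterministic: if a suboptimal arm had more than $W$ plays before its last one, the comparison of indices in that one round gives the bound. The argument allows every exploration constant $c\ge0$, where the original theorem takes $c=3$. It also proves the generic UCB and boosting theorems of the same paper, under a continuity condition that the original proof uses implicitly and that we show cannot be dropped.
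\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Ingredients of four proofs of regret bounds of kl-UCB type}
\label{tab:proofs}
\begin{tabular}{|p{1.8cm}|p{3.1cm}|p{3.1cm}|p{2.8cm}|p{2.8cm}|}
\hline
 & Liu et al.\ \cite{LWBS}, following \cite{GC} & Lattimore and Szepesv\'ari \cite{LS} & Honda \cite{Honda} & This paper\\
\hline
Optimal arm & martingale bound with peeling, sum over rounds & Chernoff bound, its inversion, union bound, sum over rounds & Chernoff bound, its inversion, integration by parts & one binomial sum (Lemma~\ref{lem:moment})\\
\hline
Suboptimal arm & Chernoff bound & Chernoff bound & Hoeffding bound & no further estimate\\
\hline
Counting plays & split the rounds, re-index by sample size & split the rounds, re-index by sample size & split the rounds, re-index by sample size & inspect one round\\
\hline
Exploration & $\log t+3\log\log t$ & $\log(1+t\log^2t)$ & $\log t$ and variants & $\log t+c\log\log t$, any $c\ge0$\\
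\hline
\end{tabular}
\end{table}

In a stochastic bandit problem, a learner repeatedly samples one of $K$ unknown distributions and tries to earn nearly as much as the best one would pay. Lai and Robbins \cite{LR} determined the smallest possible logarithmic growth of the regret. For Bernoulli rewards, the kl-UCB algorithm \cite{GC,MMS} attains it, but its index has no closed form. The index of UCB1 \cite{ACF} is explicit, but gives a worse constant.

Liu, Wang, Buccapatnam and Shroff \cite{LWBS} interpolate between the two by taking the minimum of several explicit indices. Their main result \cite[Theorem 3]{LWBS} states that the resulting algorithm, UCBoost($\epsilon$), loses at most $\epsilon$ in each divergence and computes an index in $O(\log(1/\epsilon))$ operations. They derive it from a boosting theorem, which reduces to a theorem on a generic UCB algorithm, which rests on the self-normalized deviation inequality of Garivier and Capp\'e \cite{GC}.

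This paper shortens that route. Table~\ref{tab:proofs} compares it with earlier proofs, and our contributions are as follows.
\begin{itemize}
\item We bound the number of plays of a suboptimal arm on every sample path, for any index that passes two threshold tests (Theorem~\ref{thm:generic}). Appendix~\ref{app:generic} contains the whole argument, including its one probabilistic lemma.
\item We deduce the generic UCB and boosting theorems of \cite{LWBS} (Theorem~\ref{thm:boost}). Their printed statements omit a one-sided continuity condition, and we give a counterexample without it (Proposition~\ref{prop:counter}).
\item We deduce the main theorem of \cite{LWBS}, both regret and complexity, with no added hypothesis (Theorem~\ref{thm:main}). This deduction does not use Theorem~\ref{thm:boost}. It includes the value $c=0$ used in the experiments of \cite{LWBS}.
\end{itemize}

\noindent{\bf Related Work.}
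We know of no other analysis of UCBoost. The simplest analyses of kl-UCB that we know are those of Lattimore and Szepesv\'ari \cite[Chapter 10]{LS} and Honda \cite{Honda}, and either could be adapted to UCBoost. Both avoid peeling by comparing indices with a level slightly below the best mean and applying a form of inequality \eqref{eq:three} below. We borrow this step. Honda's note, which follows the method of Honda and Takemura \cite{HT}, is the closest to ours. It bounds the number of rounds in which the optimal arm is underestimated by a discounted sum of exponentiated divergences, and that sum is essentially one half of our $W$.

Our other tools are also known. Lemma~\ref{lem:moment} comes from the method of types. Maurer \cite{Maurer} proved a sharper form for $[0,1]$-valued variables by the convexity argument that we reproduce, and Seldin et al.\ \cite{Seldin} used such bounds in a PAC-Bayesian study of bandits. Qin, Klabjan and Russo \cite{QKR} control all empirical means by one random variable in best-arm identification. Inspecting the last play of an arm is a familiar device in high-probability analyses of UCB; see, for example, \cite{APS}. The algorithms, the grid and the use of bisection are those of \cite{LWBS}, and Proposition~\ref{prop:approx} is their approximation result with a shorter proof.

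What we add is the observation that one inequality controls both arms. If an arm is played in round $t$ after $n>W$ earlier plays, then $n>W$ makes its own empirical mean accurate, and $t>W$ makes the index of the optimal arm large. This removes the split of the rounds and the separate estimates for its two parts.

\section{Problem Formulation}

There are $K\ge2$ arms. Successive plays of arm $b$ return i.i.d.\ rewards $X_{b,1},X_{b,2},\ldots$ in $[0,1]$ with mean $\mu_b$, and $\hat\mu_{b,s}$ is the average of the first $s$ of them. Fix an arm $a^*$ with the largest mean $\mu^*$, and put $\Delta_a=\mu^*-\mu_a$. If $N_a(T)$ counts the plays of arm $a$ in the first $T$ rounds, the expected regret is
\[
R(T)=\sum_a\Delta_a\,\E[N_a(T)].
\]
Throughout, $c\ge0$ and $f(t)=\log t+c\log\log t$. We use $f$ only for $t>K$, where it is increasing and $f(t)\ge\log t>0$. As in \cite{LWBS}, arithmetic operations and elementary functions have unit cost.

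\section{Preliminaries}

With the usual conventions at $0$ and $1$, the Bernoulli divergence is
\begin{equation}\label{eq:kl}
\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}=\int_p^q\frac{v-p}{v(1-v)}\,dv\ \in[0,\infty].
\end{equation}
The first expression is convex in $p$. The second shows that $\kl$ does not decrease when either argument moves away from the other. Since $v(1-v)\le1/4$, it also gives $\kl(p,q)\ge2(p-q)^2$. Splitting the integral at $y$ and using $v-p\ge v-y$ gives
\begin{equation}\label{eq:three}
\kl(p,y)+\kl(y,q)\le\kl(p,q)\qquad(p\le y\le q).
\end{equation}

\begin{definition}
\emph{(Admissible function)} A function $d$ is admissible at $p$ if $d(p,\cdot)$ is nondecreasing and at most $\kl(p,\cdot)$ on $[p,1]$, and the maximum
\[
u_d(p,\delta)=\max\{q\in[0,1]:d(p,q)\le\delta\}
\]
exists for every $\delta>0$.
\end{definition}

The last requirement only says that the index of \cite{LWBS} is defined. Given a family $D(p)$ of functions admissible at $p$, define its boosted index and its envelope by
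\[
u(p,\delta)=\inf_{d\in D(p)}u_d(p,\delta),\qquad h(p,q)=\sup_{d\in D(p)}d(p,q).
\]
Each $u_d(p,\delta)$ is at least $p$, because $d(p,p)\le0$. By monotonicity, it reaches a level $y\ge p$ exactly when $d(p,y)\le\delta$. Hence
\begin{equation}\label{eq:level}
u(p,\delta)\ge p,\qquad\text{and for $y\ge p$,}\quad u(p,\delta)\ge y\iff h(p,y)\le\delta .
\end{equation}

\section{Boosting}

We begin with a bound for an arbitrary index and then apply it to boosted indices.

\subsection{The Generic UCB Algorithm}

The algorithm with index $u$ first plays each arm once. In each round $t>K$ it plays an arm $b$ that maximizes
\[
u\bigl(\hat\mu_{b,N_b(t-1)},\,f(t)/N_b(t-1)\bigr),
\]
with ties broken arbitrarily.

\begin{theorem}\label{thm:generic}
Let $\mu_a<x<y<\mu^*$ and $g>0$. Suppose that
\begin{enumerate}
\item[(i)] $u(p,\delta)\ge y$ whenever $p\ge y$ or $\kl(p,y)\le\delta$;
\item[(ii)] $u(p,\delta)<y$ whenever $p\le x$ and $\delta<g$.
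\end{enumerate}
Then there is an integrable random variable $W>0$ such that
\begin{equation}\label{eq:path}
N_a(T)\le1+\max\{W,\ f(T)/g\}\qquad\text{for all }T>K.
\end{equation}
In particular, $\limsup_{T\to\infty}\E[N_a(T)]/\log T\le1/g$.
\end{theorem}

Appendix~\ref{app:generic} gives the proof. By \eqref{eq:level}, every boosted index satisfies (i), and it satisfies (ii) as soon as
\begin{equation}\label{eq:test}
h(p,y)\ge g\qquad\text{for all }p\le x.
\end{equation}
So only \eqref{eq:test} has to be checked in what follows.

\subsection{The UCBoost Algorithm}

UCBoost($D$) uses the boosted index of a fixed family $D$, and UCB($d$) is the case $D=\{d\}$. The hypotheses below hold for every feasible set of candidate semi-distance functions, in the terminology of \cite{LWBS}, whose indices are defined.

\begin{theorem}\label{thm:boost}
Let every $d\in D$ be admissible at every $p$. Suppose that, on the region $p<q$, the envelope $h(p,q)$ is positive and nonincreasing in $p$. Then UCBoost($D$) satisfies
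\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a:\mu_a<\mu^*}\frac{\Delta_a}{h(\mu_a+,\mu^*)},
\qquad\text{where } h(\mu_a+,\mu^*)=\lim_{x\downarrow\mu_a}h(x,\mu^*).
\]
\end{theorem}

See Appendix~\ref{app:boost} for the proof. Theorems 1 and 2 of \cite{LWBS} have $h(\mu_a,\mu^*)$ in the denominator. Their proof picks, for every $\eta>0$, a point $r\in(\mu_a,\mu^*)$ with $h(r,\mu^*)=h(\mu_a,\mu^*)/(1+\eta)$. If such points exist, the two denominators are equal, so Theorem~\ref{thm:boost} covers every case that the original proof covers. They are equal, in particular, for the continuous functions in Corollaries 1--3 of \cite{LWBS}. In general the right limit is needed, as we show in Appendix~\ref{app:counter}.

\begin{proposition}\label{prop:counter}
There are a function $d$ satisfying the stated hypotheses of \cite[Theorem 1]{LWBS} and a two-armed problem with suboptimal arm $2$ such that UCB($d$) with $c=3$ has
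\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}>\frac{\Delta_2}{d(\mu_2,\mu^*)}.
\]
\end{proposition}

\section{The UCBoost($\epsilon$) Algorithm}

We recall the construction of \cite{LWBS}. Fix $\epsilon\in(0,1)$ and let $q_k=1-(1+\epsilon)^{-k}$ for integers $k\ge0$. Put
\[
\tau_1(p)=\min\{k:q_k\ge p\},\qquad \tau_2(p)=\min\{k:q_k\ge e^{-\epsilon/p}\},
\]
with $\tau_1(1)=\infty$ and $\tau_2(0)=0$. UCBoost($\epsilon$) uses the boosted index of the family $D(p)$ consisting of
\begin{align*}
d_{sq}(p,q)&=2(p-q)^2,\\
d_{lb}(p,q)&=p\log p+(1-p)\log\frac{1-p}{1-q},\\
d_s^k(p,q)&=\kl(p,q_k)\,\mathbf 1\{q>q_k\}\qquad(\tau_1(p)\le k\le\tau_2(p)).
\end{align*}
As functions of $q\in[p,1]$, these are nondecreasing and left-continuous. They are at most $\kl(p,q)$ by \eqref{eq:kl} and the identity $d_{lb}(p,q)=\kl(p,q)+p\log q$. Thus they are admissible at $p$. Their envelope is close to $\kl$, as we verify in Appendix~\ref{app:approx}.

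\begin{proposition}\label{prop:approx}
For $0\le p<y<1$, the envelope of $D(p)$ satisfies $h(p,y)\ge\kl(p,y)-\epsilon$.
\end{proposition}

Together with Theorem~\ref{thm:generic}, this gives the main theorem.

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ and $c\ge0$, UCBoost($\epsilon$) satisfies
\[
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a:\mu_a<\mu^*}\frac{\Delta_a}{\max\{\kl(\mu_a,\mu^*)-\epsilon,\ 2\Delta_a^2\}}.
\]
Each index can be computed in $O(1+\log(1/\epsilon))$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It needs no regularity of $h$ in $p$, so the dependence of $D(p)$ on $p$ causes no difficulty. Theorem 3 of \cite{LWBS} follows by taking $c=3$ and keeping only the first entry of each maximum. (That statement tacitly takes these entries to be positive, since otherwise its right side can be negative.)

\begin{remark}
Since \eqref{eq:path} holds on every sample path, the bounds in Theorems~\ref{thm:boost} and~\ref{thm:main} also hold almost surely with $\sum_a\Delta_aN_a(T)$ in place of $R(T)$. The price of the short proof is in the additive constant. Our estimate of $\E[W]$ is cruder than the corresponding finite-time terms in \cite{LS,Honda}, which does not affect the statements above.
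\end{remark}

\section{Conclusion}

The regret guarantee of UCBoost($\epsilon$) follows from one moment bound, a comparison of two indices in a single round, and an estimate of $\kl$ across one grid cell. The first two steps apply to any index that passes the tests of Theorem~\ref{thm:generic}. With $D=\{\kl\}$, they also give a short proof of the asymptotic regret bound of kl-UCB itself.

\appendix

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\begin{lemma}\label{lem:moment}
\emph{(See \cite{Maurer})} For every arm $b$ and every $s\ge1$, we have $\E\bigl[e^{s\,\kl(\hat\mu_{b,s},\mu_b)}\bigr]\le s+1$.
\end{lemma}

\begin{proof}
If $\mu_b\in\{0,1\}$, the left side is $1$. Otherwise, given the rewards, toss independent coins with biases $X_{b,1},\ldots,X_{b,s}$. The number $S$ of heads is binomial with parameters $(s,\mu_b)$, and the conditional mean of $S/s$ given the rewards is $\hat\mu_{b,s}$. Since $p\mapsto e^{s\,\kl(p,\mu_b)}$ is convex, Jensen's inequality gives
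\[
\E\bigl[e^{s\,\kl(\hat\mu_{b,s},\mu_b)}\bigr]\le\E\bigl[e^{s\,\kl(S/s,\mu_b)}\bigr]
=\sum_{k=0}^s\binom sk\Bigl(\frac ks\Bigr)^k\Bigl(1-\frac ks\Bigr)^{s-k},
\]
where the powers of $\mu_b$ and $1-\mu_b$ have cancelled. Each of the $s+1$ terms is a binomial probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\gamma=\min\{1,\kl(x,\mu_a),\kl(y,\mu^*)\}>0$ and
\[
W=\sum_{b\in\{a,a^*\}}\ \sum_{s\ge1}s\,e^{s\,[\kl(\hat\mu_{b,s},\mu_b)-\gamma]}.
\]
By Lemma~\ref{lem:moment}, $\E[W]\le2\sum_{s\ge1}s(s+1)e^{-\gamma s}<\infty$.

Let $t\le T$ be the last round up to $T$ in which $a$ is played, and let $n=N_a(T)-1$ be the number of its earlier plays. If $n\le W$, then \eqref{eq:path} holds. Otherwise $t>n>W$. In that case $n\ge1$, so $t>K$ and $a$ has the largest index in round $t$. We read off two terms of $W$.
\begin{itemize}
\item The term $(a,n)$ is less than $n$. Hence $\kl(\hat\mu_{a,n},\mu_a)<\gamma\le\kl(x,\mu_a)$, and so $\hat\mu_{a,n}<x$.
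\item The term $(a^*,s)$ with $s=N_{a^*}(t-1)$ is less than $t$. Hence either $\hat\mu_{a^*,s}\ge y$ or, by \eqref{eq:three},
\[
\kl(\hat\mu_{a^*,s},y)\le\kl(\hat\mu_{a^*,s},\mu^*)-\gamma<\frac{\log t}{s}\le\frac{f(t)}s.
\]
\end{itemize}
By (i), the index of $a^*$ in round $t$ is at least $y$, and therefore so is the index of $a$. As $\hat\mu_{a,n}<x$, condition (ii) forces $f(t)/n\ge g$. Thus $n\le f(T)/g$, which proves \eqref{eq:path}. Taking expectations gives $\E[N_a(T)]\le1+\E[W]+f(T)/g$, and $f(T)/\log T\to1$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:boost}}\label{app:boost}

\begin{proof}
For $\mu_a<x<y<\mu^*$, condition \eqref{eq:test} holds with $g=h(x,y)>0$. Theorem~\ref{thm:generic} therefore gives $\limsup_T\E[N_a(T)]/\log T\le1/\ell$, where $\ell=\sup_{x<y<\mu^*}h(x,y)$.

We have $\ell\ge h(x,\mu^*)$. Indeed, if $\ell$ is finite, then \eqref{eq:level} gives $u(x,\ell)\ge y$ for all $y<\mu^*$. Hence $u(x,\ell)\ge\mu^*$, and \eqref{eq:level} gives $h(x,\mu^*)\le\ell$. Now let $x\downarrow\mu_a$, multiply by $\Delta_a$ and sum over $a$.
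\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

No other result depends on this subsection.

\begin{proof}
Let $d(p,q)=w(p)(p-q)^2$, where $w=2$ on $[0,1/2]$ and $w=1$ on $(1/2,1]$. Then $0\le d\le\kl$, and $d$ vanishes only on the diagonal. For $p\le q$ it is nonincreasing in $p$ and nondecreasing in $q$. These are the hypotheses of \cite[Theorem 1]{LWBS}. The index is $\min\{1,p+\sqrt{\delta/w(p)}\}$. Let arm $1$ always pay $3/4$ and let arm $2$ be Bernoulli with mean $1/2$, so that $1/d(\mu_2,\mu^*)=8$.

By \eqref{eq:path}, $N_2(T)=O(\log T)$ almost surely. Let $t$ be the last round up to $T$ in which arm $1$ is played. Then $t\sim T$ and $N_1(t-1)\sim T$, so the winning index in that round is $3/4+o(1)$. With $m=N_2(t-1)$ and $p=\hat\mu_{2,m}$, we get
\[
p+\sqrt{\frac{f(t)}{m\,w(p)}}\le\frac34+o(1).
\]
This forces $m\to\infty$. Hence $p\to1/2$ and $m\,w(p)\ge(16-o(1))\log T$ almost surely. In particular, $m\ge(8-o(1))\log T$.

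Let $E_T$ be the event that $\hat\mu_{2,s}>1/2$ for all integers $s\in[7\log T,16\log T]$. For large $T$, on $E_T$ we have $m>16\log T$ or $w(p)=1$. Therefore
\[
N_2(T)/\log T\ge8+8\cdot\mathbf 1_{E_T}-\xi_T,
\]
where $0\le\xi_T\le16$ and $\xi_T\to0$ almost surely. Bounded convergence gives $\E[\xi_T]\to0$.

Donsker's theorem \cite{Bill} states that a simple symmetric random walk, interpolated linearly and rescaled by $L$ in time and $\sqrt L$ in space, converges in law on compact intervals to a standard Brownian motion $B$ as $L\to\infty$. With $L=\log T$, it gives $\liminf_T\mathbb P(E_T)\ge\mathbb P(\min_{7\le v\le16}B_v>0)>0$. Thus $\liminf_T\E[N_2(T)]/\log T>8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}
Choose $k\ge0$ with $q_k<y\le q_{k+1}$. If $k\ge\tau_2(p)$, then $p\log y\ge-\epsilon$, so $d_{lb}(p,y)\ge\kl(p,y)-\epsilon$.

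Otherwise let $r=\max\{p,q_k\}$. Then $h(p,y)\ge\kl(p,r)$: for $r=p$ the right side is $0$, and for $r>p$ it equals $d_s^k(p,y)$ with $d_s^k\in D(p)$. By \eqref{eq:kl},
\[
\kl(p,y)-\kl(p,r)=\int_r^y\frac{v-p}{v(1-v)}\,dv\le\int_{q_k}^{q_{k+1}}\frac{dv}{1-v}=\log(1+\epsilon)\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Regret.} Let $\mu_a<x<y<\mu^*$. By Proposition~\ref{prop:approx}, the monotonicity of $\kl$ and the bound $h\ge d_{sq}$, condition \eqref{eq:test} holds with
\[
g=\max\{\kl(x,y)-\epsilon,\ 2(y-x)^2\}>0.
\]
Apply Theorem~\ref{thm:generic}, let $x\downarrow\mu_a$ and $y\uparrow\mu^*$, multiply by $\Delta_a$ and sum over $a$.

\emph{Complexity.} For $p=1$ the index is $1$. For $p<1$ it is the smallest of
\[
p+\sqrt{\delta/2},\qquad 1-(1-p)\exp\Bigl(\frac{p\log p-\delta}{1-p}\Bigr),\qquad q_j,
\]
where $j$ is the least $k\in[\tau_1(p),\tau_2(p)]$ with $\kl(p,q_k)>\delta$. The last entry is omitted if there is no such $k$. Both endpoints of this range are explicit, since the least $k$ with $q_k\ge z$ is $\lceil-\log(1-z)/\log(1+\epsilon)\rceil$. On this range $\kl(p,q_k)$ is nondecreasing in $k$, so bisection finds $j$ or shows that it does not exist.

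Finally, $k\ge\epsilon^{-2}$ implies $(1+\epsilon)^k\ge1+1/\epsilon$, and hence $q_k\ge1/(1+\epsilon)\ge e^{-\epsilon}\ge e^{-\epsilon/p}$. Thus $\tau_2(p)\le\lceil\epsilon^{-2}\rceil$, and the bisection takes $O(1+\log(1/\epsilon))$ steps, uniformly in $p$ and $\delta$.
\end{proof}

\end{document}
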